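# Scale-Invariant Divergences from Any Finite Number of Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A composite score is a function of integrals that can be estimated from samples. Kanamori showed that a differentiable composite score with two integrals is of Hölder type if its divergence is scale-invariant. We allow any finite number of integrals and remove the regularity assumptions. Our main theorem states that a scale-invariant divergence can be built from given integrals if and only if some linear combination of them is a density-power score, up to terms that do not involve the model. Even measurability is not assumed, and invariance can be weakened to the preservation of ties under multiplication by 2 and by 3. With measurable integrands and a continuous outer function, the score depends only on power and logarithmic moments. Complex exponents do occur, and those in the entropy are confined to a strip. For two integrals, we list all scale-invariant divergences exactly, again without regularity.

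**Keywords:** divergence; scale invariance; composite score; Hölder score; density-power score; functional equation

---

## 1. Introduction

Many methods of density estimation and forecast evaluation rest on a divergence between a target density $f$ and a model $g$ [1]. Two properties make a divergence convenient. It should depend on $f$ through expectations, apart from a term free of $g$, so that it can be minimized from data. It should also be unaffected, up to a factor, by a change of units.

Kanamori and Fujisawa [2] and Kanamori [3] studied these requirements for the scores $\psi(\int fU(g),\int V(g))$. The main result of [3], Theorem 4 there, states that scale-invariance makes such a score equivalent to a Hölder score. It assumes that $U$, $V$ and $\psi$ are differentiable and that the gradient of $\psi$ does not vanish when $f=g$. The affine version in [2] assumes two continuous derivatives.

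Several related characterizations are known. Csiszár [4] obtained Bregman divergences of power type from a scale-invariance axiom. Jana and Basu [5] treated divergences given by a single integral. Ray *et al.* [6] characterized the functional density power divergences without smoothness, but their integrands are powers by definition. Kobayashi [7] related that class to the Hölder class, and Hino [8] applied the results of [2,3] to maximum entropy. Both use the Hölder characterization under its original assumptions. We know of no earlier characterization for an arbitrary number of unknown integrands.

This paper gives three results.

- Theorem 1 determines exactly which finite lists of integrands admit a scale-invariant divergence. All functions involved are arbitrary. Two scale factors suffice, whereas one does not.
- Theorem 2 describes the scores and their entropies when the outer function is continuous. The resulting class is strictly larger than the Hölder class.
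- Theorem 3 returns to two integrals. It removes every regularity assumption from Theorem 4 of [3], gives the scores themselves instead of their equivalence classes, and supplies a case missing there. It also treats scores for which only the ranking of models is invariant.

The proofs in [2,3] differentiate the score. We use convexity and linear algebra instead. The classical ingredients are Savage's representation of proper losses [9], the common-eigenvector argument of Krein and Rutman [10], and functional equations of Cauchy and Levi-Civita type [11,12].

Section 2 contains the definitions. Section 3 introduces power-log scores, Section 4 presents the characterizations, and Section 5 concludes. The longer proofs are in the appendix.

We use the following notation. The set of positive reals is $\mathbb R_{++}$, and $\langle f\rangle$ is the integral of $f$ over its domain. The set of positive step functions on $[0,1]$, identified when equal almost everywhere, is $\mathcal F$. We put $\mathcal P=\{f\in\mathcal F:\langle f\rangle=1\}$ and call $\langle f\rangle$ the *mass* of $f$, and also of a pair $(f,g)$. Finally, $\ell_k(w)=w^k/k$ for $k\ne0$, and $\ell_0(w)=\log w$.

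## 2. Preliminaries

### 2.1. Divergences and Scores

**Definition 1** (loss; composite score)**.** *A loss is a function $W(z,w)=zU(w)+V(w)$ with $U,V:\mathbb R_{++}\to\mathbb R$. Given losses $W_1,\dots,W_N$ and a real-valued function $\psi$, the composite score is*

$$S(f,g)=\psi\big(\langle W_1(f,g)\rangle,\dots,\langle W_N(f,g)\rangle\big).\tag{1}$$

*Its entropy is $H(f)=S(f,f)$. Put $D(f,g)=S(f,g)-H(f)$. If $D(f,g)>0$ for all distinct $f,g\in\mathcal F$, then $S$ is strictly proper and $D$ is its divergence.*

The function $\psi$ need only be defined at the points that occur. The scores of [2,3] have $N=2$, $W_1=zU(w)$ and $W_2=V(w)$. We call them *two-integral scores*. In general we write

$$\mathcal W=\operatorname{span}\{1,z,W_1,\dots,W_N\}.$$

A loss is *trivial* if it lies in $\operatorname{span}\{1,z\}$. It is *proper* if $W(z,w)\ge W(z,z)$ for all $z,w$.

Working with step functions only weakens our hypotheses. The formulas obtained for $S$ extend to all positive $f,g$ for which $f$ and the $W_i(f,g)$ are integrable. Indeed, the mean of a function with values in a finite-dimensional space lies in the convex hull of its values, so a pair of step functions has the same integrals.

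**Example 1** (density-power loss)**.** For $\gamma\in\mathbb R$, let

$$B_\gamma(z,w)=\ell_{1+\gamma}(w)-z\,\ell_\gamma(w).\tag{2}$$

Then

$$B_\gamma(z,w)-B_\gamma(z,z)=\int_w^z(z-s)s^{\gamma-1}ds>0\qquad(w\ne z).\tag{3}$$

The score $\langle B_\gamma(f,g)\rangle$ gives the density-power divergence [13]. The cases $\gamma=0$ and $\gamma=-1$ are the Kullback–Leibler (KL) divergence and the Itakura–Saito (IS) distance.

### 2.2. Scale-Invariance of Divergences

For $a,\sigma>0$, a change of units sends $f$ to $f_{a,\sigma}(x)=a\sigma f(\sigma x)$, defined on the rescaled interval. For a loss $W$, put $W^{[a]}(z,w)=W(az,aw)$. Then

$$\langle W(f_{a,\sigma},g_{a,\sigma})\rangle=\sigma^{-1}\langle W^{[a\sigma]}(f,g)\rangle.\tag{4}$$

As in [3], $D$ is *scale-invariant* if there is a positive function $\kappa$ with

$$D(f_{a,\sigma},g_{a,\sigma})=\kappa(a,\sigma)D(f,g)\tag{5}$$

for all $f,g\in\mathcal F$ and $a,\sigma>0$.

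We also use three successively weaker conditions. The divergence is *amplitude-invariant* if Equation (5) holds for $\sigma=1$. The score *preserves rankings under $a$* if, for all $f,g,g'\in\mathcal F$,

$$S(f,g)\le S(f,g')\iff S(af,ag)\le S(af,ag').$$

It *preserves ties under $a$* if the same equivalence holds with equalities in place of inequalities.

## 3. Power-Log Scores

**Definition 2** (power-log score)**.** *A real-valued function on $\mathbb R_{++}$ is power-log if it is a finite complex linear combination of terms $w^\lambda(\log w)^j$, with $\lambda\in\mathbb C$ and $j\in\{0,1,\dots\}$. A loss $zU(w)+V(w)$ is power-log if $U$ and $V$ are. A score is power-log if it has the form (1) on $\mathcal F\times\mathcal F$ with power-log losses.*

Every such score can be made scale-invariant without changing it at probability densities $f$.

**Proposition 1.** *Let $S$ be a strictly proper power-log score and let $\alpha,\beta\in\mathbb R$. There is a strictly proper power-log score that equals $S$ on $\mathcal P\times\mathcal F$ and satisfies Equation (5) with $\kappa(a,\sigma)=a^\alpha\sigma^\beta$.*

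*Proof.* For step functions $f,g$ on $[0,L]$, put $M=\langle f\rangle$ and

$$\widetilde S(f,g)=M^\alpha L^{-\beta}S(f_{1/M,L},g_{1/M,L}).$$

The normalized pair lies in $\mathcal P\times\mathcal F$ and is unaffected by a change of units, while $(M,L)$ becomes $(aM,L/\sigma)$. This gives Equation (5) and strict propriety. The losses $W_i^{[a]}$, $a>0$, lie in one finite-dimensional space of power-log losses. By Equation (4), $\widetilde S$ is a function of $L=\langle1\rangle$, $M=\langle f\rangle$ and the integrals of a basis of that space. □

**Example 2** (Hölder scores)**.** For $\gamma\neq0$, put $\omega=-\operatorname{sgn}\gamma$ and

$$r=r(g)=\ell_{1+\gamma}^{-1}\big(\langle\ell_{1+\gamma}(g)\rangle\big),\qquad t=\frac{\langle fg^\gamma\rangle}{r^{1+\gamma}}.$$

Let $k\in\mathbb R$, and let $\chi$ be any function with $\chi(1)=0$ and $\chi(t)>0$ for $t\ne1$. Define

$$S(f,g)=\omega\,\ell_k(tr)+r^k\chi(t).\tag{6}$$

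On $\mathcal F$ we have

$$\omega\{t\,r(g)-r(f)\}\ge0,\quad\text{with equality if and only if }f=tg.\tag{7}$$

This is the Hölder inequality or its reverse when $\gamma\neq-1$, and the arithmetic–geometric mean inequality for $f/g$ when $\gamma=-1$. Since $H(f)=\omega\ell_k(r(f))$, the score is strictly proper.

Multiplication by $a$ sends $(t,r)$ to $(t,ar)$, so $D$ is amplitude-invariant. For $\gamma\ne-1$, a general change of units sends $(t,r)$ to $(t,a\sigma^{\gamma/(1+\gamma)}r)$, so $D$ is scale-invariant.

For $\gamma\ne-1$ and $k=k_0:=-\omega|1+\gamma|$, Equation (6) gives exactly the Hölder scores of [3], divided by $|1+\gamma|$. Other values of $k$ are reduced to this one by the increasing map $\omega\ell_k(\rho)\mapsto\omega\ell_{k_0}(\rho)$, extended as an odd function when $\omega k<0$.

**Example 3** (shifted density-power scores)**.** For $\gamma,c\in\mathbb R$, the score

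$$S(f,g)=\langle B_\gamma(f,g)+cf\rangle\tag{8}$$

is strictly proper and satisfies Equation (5) with $\kappa=a^{1+\gamma}\sigma^\gamma$.

**Example 4** (complex exponents)**.** Let $\lambda=\gamma+i\tau$ with $\tau\ne0$, and define $B_\lambda$ by Equation (2). For a real $c$ with $0<|c|<1$, put

$$S(f,g)=\langle B_\gamma(f,g)\rangle+c\,|\langle B_\lambda(f,g)\rangle|.$$

This is a power-log score with three real losses. The identity in Equation (3) also holds for $\lambda$, and $|s^{\lambda-1}|=s^{\gamma-1}$. By the triangle inequality, $D$ is at least $1-|c|$ times the density-power divergence. Equation (4) shows that $D$ is scale-invariant with $\kappa=a^{1+\gamma}\sigma^\gamma$.

The entropy contains a nonzero multiple of $|\langle f^{1+\lambda}\rangle|$. By linear independence, this term can be varied while $\langle f\rangle$ and any finitely many of the integrals $\langle B_{\gamma'}(f,f)\rangle$, $\gamma'\in\mathbb R$, stay fixed. Hence $S$ is not an increasing function of any score (6) or (8).

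## 4. Characterization of Scale-Invariant Composite Scores

### 4.1. Losses That Admit a Scale-Invariant Divergence

**Theorem 1.** *For arbitrary losses $W_1,\dots,W_N$, the following are equivalent.*

(a) *For some $\psi$, the score (1) is strictly proper and its divergence is scale-invariant.*

(b) *For some $\psi$, the score (1) is strictly proper and preserves ties under $2$ and under $3$.*

(c) *$B_\gamma\in\mathcal W$ for some $\gamma\in\mathbb R$.*

The proof rests on four lemmas, which are proved in Appendix A. Two pairs $(f_1,g_1)$ and $(f_2,g_2)$ *agree on* a set of losses if $\langle W(f_1,g_1)\rangle=\langle W(f_2,g_2)\rangle$ for every $W$ in that set. For a subgroup $G$ of $\mathbb R_{++}$, put

$$\mathcal W^{[a]}=\{W^{[a]}:W\in\mathcal W\},\qquad \mathcal W^*=\bigcap_{a\in G}\mathcal W^{[a]}.$$

The space $\mathcal W^*$ lies in $\mathcal W$, contains the trivial losses, and is invariant under $G$.

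**Lemma 1.** *Let $(f_1,g_1),(f_2,g_2)\in\mathcal F\times\mathcal F$ have the same mass. There are $f,\tilde g_1,\tilde g_2\in\mathcal F$ such that $(f_i,g_i)$ and $(f,\tilde g_i)$ agree on all losses, for $i=1,2$.*

**Lemma 2.** *Suppose that $S$ preserves ties under every $a\in G$. There is a finite set $Z\subset\mathbb R_{++}$ such that $S(f_1,g_1)=S(f_2,g_2)$ whenever the two pairs agree on $\mathcal W^*$ and both $g_i$ take every value in $Z$. If $\psi$ is continuous, the condition on the $g_i$ can be dropped.*

**Lemma 3.** *If, in addition to preserving ties under $G$, the score $S$ is strictly proper, then $\mathcal W^*$ contains a nontrivial proper loss.*

**Lemma 4.** *If $G$ is dense and $\mathcal W^*$ contains a nontrivial proper loss, then $B_\gamma\in\mathcal W^*$ for some $\gamma\in\mathbb R$.*

*Proof of Theorem 1.* Clearly (a) implies (b). Under (b), ties are preserved under the dense group $G=\{2^i3^j:i,j\in\mathbb Z\}$, so Lemmas 3 and 4 give (c). Under (c), some combination $\sum_i\theta_iW_i$ differs from $B_\gamma$ by a trivial loss. The linear function $\psi$ with coefficients $\theta_i$ then gives the density-power divergence, and (a) follows. □

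One factor is not enough in (b). Take $S=\langle fU(g)+V(g)\rangle$ with

$$U'(w)=-\frac{2+\cos(2\pi\log_2w)}{w},\qquad V'(w)=-wU'(w).$$

The integrand of $D$ is $-\int_w^z(z-s)U'(s)ds$. Thus $S$ is strictly proper and $D(2f,2g)=2D(f,g)$, but (c) fails.

The argument also applies when, as in [2], only probability densities are rescaled.

**Proposition 2.** *Suppose that $D(f,g)>0$ for distinct $f,g\in\mathcal P$, and that Equation (5) holds for $a=1$, all $\sigma>0$ and all $f,g\in\mathcal P$. Then $B_\gamma\in\mathcal W+\mathbb Rw$ for some $\gamma\in\mathbb R$.*

The loss $w$ has to be added because its integral is constant on $\mathcal P$. The proof is in Appendix A.

### 4.2. Form of the Score and of the Entropy

**Assumption 1.** *The score (1) is strictly proper, it preserves ties under every $a>0$, and $\psi$ is continuous.*

Let $\Gamma=\{\gamma\in\mathbb R:B_\gamma\in\mathcal W\}$. Under Assumption 1, this set is nonempty by Theorem 1. It is finite because the $B_\gamma$ are linearly independent.

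**Theorem 2.** *Suppose that Assumption 1 holds.*

(i) *If the functions $U_i,V_i$ defining the losses are Lebesgue measurable, then $S$ is a power-log score.*

(ii) *With or without measurability, there is a family $\mathcal J$ of strictly convex power-log functions, spanning a finite-dimensional space, such that for $f,f'\in\mathcal F$ of equal mass,*

$$\langle J(f)\rangle\ge\langle J(f')\rangle\ \text{ for all }J\in\mathcal J\quad\Longrightarrow\quad H(f)\le H(f').\tag{9}$$

*Apart from an affine part, each $J\in\mathcal J$ is a combination of terms $z^{1+\lambda}(\log z)^j$ with*

$$\min\Gamma\le\operatorname{Re}\lambda\le\max\Gamma.$$

The proof is in Appendix B. Proposition 1 is a converse to part (i): scale-invariance places no further restriction on the values of a strictly proper power-log score on $\mathcal P\times\mathcal F$.

The entropy of a Hölder score is a function of the mass and a single moment. Part (ii) is the corresponding statement for any $N$. It shows in particular that $H$ is determined by the mass and finitely many moments with exponents in the stated strip. By Example 4, non-real exponents cannot be excluded.

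### 4.3. Characterization of Hölder Scores

**Theorem 3.** *Let $S(f,g)=\psi(\langle fU(g)\rangle,\langle V(g)\rangle)$, where $U$, $V$ and $\psi$ are arbitrary functions.*

(i) *$S$ is strictly proper with an amplitude-invariant divergence if and only if, up to a positive factor and an additive constant, it has the form (6) or (8) on $\mathcal F\times\mathcal F$.*

(ii) *If the divergence is scale-invariant, the case $\gamma=-1$ of (6) can be omitted from this list. All the remaining formulas define scale-invariant divergences.*

(iii) *Suppose only that $S$ is strictly proper and preserves rankings under every $a>0$. Then there are a score $S^\circ$ of the form (6) or (8) and a strictly increasing $\xi$ such that $S(f,g)=\xi(S^\circ(f,g))$ whenever $S(f,g)<\sup_{\mathcal F}H$.*

The proof is in Appendix C. Parts (i) and (ii), together with Example 2, give Theorem 4 of [3] without its regularity assumptions and with one small correction. The scores (8) with $c\ne0$ are listed in [3] only for $\gamma=0,-1$, but they must be allowed for other $\gamma$ too.

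For example, take $\gamma=c=1$. The entropy of the constant function $z$ is $z-z^2/2$. This is not monotone, so $S$ is not an increasing function of a score (6). Also $S(1,\frac12)=S(1,\frac32)$, a tie that the KL and IS scores do not have. The shift does not affect the divergence. We note as well that $k=0$ in Equation (6) gives $\kappa\equiv1$ for $\gamma\neq0,-1$, contrary to a remark in Section 3 of [3].

The restriction in part (iii) is necessary. With $\gamma=1$, put $S=r\{(t-1)^2-t\}$ if $|t-1|<\frac12$, and $S=t$ otherwise. This score is strictly proper, by Example 2 and because $H<0$. Multiplication by $a$ rescales its negative values and fixes its positive ones, so it preserves rankings. It is constant along the orbits $a\mapsto(af,ag)$ at infinitely many different levels. A score (6) or (8) can be constant along an orbit only at level zero.

## 5. Conclusions

A finite list of integrals supports a scale-invariant divergence exactly when it linearly generates a density-power score, with the KL and IS scores included. This follows from strict propriety and two changes of units, without any regularity. For two integrals it leads to a complete list of divergences. For more integrals, under continuity and measurability, the Hölder class is replaced by the larger class of power-log scores.

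For general $N$ we have not given a closed formula for all functions $\psi$ that make a power-log score strictly proper. By Proposition 1, that question concerns propriety alone. The statistical behavior of the new scores, such as those in Example 4, also remains to be studied.

## Appendix

### A. Proofs of Lemmas 1–4 and Proposition 2

The *profile* of a pair $(f,g)$ is $m=(\nu,\mu)$, where $\mu(\{w\})$ is the length of $\{g=w\}$ and $\nu(\{w\})=\int_{\{g=w\}}f$. For $W=zU+V$ we have

$$\langle W(f,g)\rangle=m(W):=\int U\,d\nu+\int V\,d\mu.$$

Hence we may write $S(m)$. Every pair of positive measures with the same finite support and with $\mu$ of total mass one is a profile. To see this, give $g$ the distribution $\mu$ and put $f=\nu(\{w\})/\mu(\{w\})$ on $\{g=w\}$. In particular, the profiles form a convex set.

*Proof of Lemma 1.* Let $M$ be the common mass. Choose $0<z_0<z_1$ so that all ratios $\nu(\{w\})/\mu(\{w\})$ of both profiles lie strictly between them. For either profile, put

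$$\mu_1=\frac{\nu-z_0\mu}{z_1-z_0},\qquad\mu_0=\mu-\mu_1.$$

These are positive measures with $\nu=z_0\mu_0+z_1\mu_1$, and their total masses depend only on $M$. Split $[0,1]$ into two intervals of these lengths, and let $f$ equal $z_0$ on the first and $z_1$ on the second. Distributing the values of $\tilde g$ according to $\mu_0$ and $\mu_1$ on the two intervals reproduces the profile. The function $f$ is the same for both profiles. □

*Proof of Lemma 2.* We first show that, for each $a\in G$,

$$m=m'\text{ on }\mathcal W^{[a]}\quad\Longrightarrow\quad S(m)=S(m').\tag{10}$$

Since $z\in\mathcal W^{[a]}$, the masses agree. By Lemma 1, the profiles come from pairs $(f,g)$ and $(f,g')$. Agreement on $\mathcal W^{[a]}$ gives $S(af,ag)=S(af,ag')$, and preservation of ties gives (10).

By finite dimension, $\mathcal W^*=\mathcal W^{[a_1]}\cap\dots\cap\mathcal W^{[a_l]}$ for some $a_i\in G$ with $a_1=1$. Let $\mathcal X=\sum_i\mathcal W^{[a_i]}$. Choose a finite set $Z$ such that $zU+V\mapsto(U|_Z,V|_Z)$ is injective on $\mathcal X$. Then every linear functional on $\mathcal X$ is given by a pair of signed measures on $Z$.

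Let $m$ and $m'$ agree on $\mathcal W^*$ and have supports containing $Z$. The annihilator of an intersection of subspaces is the sum of their annihilators. Therefore

$$m'-m=\delta_1+\dots+\delta_l\quad\text{on }\mathcal X,$$

where $\delta_i$ is a pair of signed measures on $Z$ that annihilates $\mathcal W^{[a_i]}$. In particular, $\delta_i(1)=0$.

Put $m_j=m+\frac jn(m'-m)$ for $0\le j\le n$. The weights of $m_j$ on $Z$ have a positive lower bound independent of $j$ and $n$. Thus, for large $n$, all of

$$m_{j,i}=m_j+\tfrac1n(\delta_1+\dots+\delta_i),\qquad 0\le j<n,\quad0\le i\le l,$$

are profiles. Now $m_{j,i-1}$ and $m_{j,i}$ agree on $\mathcal W^{[a_i]}$, while $m_{j,l}$ and $m_{j+1}$ agree on $\mathcal X\supset\mathcal W$. By (10), $S(m_j)=S(m_{j+1})$ for every $j$. Hence $S(m)=S(m')$.

Suppose now that $\psi$ is continuous and that the supports are arbitrary. Take a profile $m''$ whose support contains $Z$. Apply the result to $(1-\varepsilon)m+\varepsilon m''$ and $(1-\varepsilon)m'+\varepsilon m''$, and let $\varepsilon\downarrow0$. □

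*Proof of Lemma 3.* Let $1,z,E_1,\dots,E_d$ be a basis of $\mathcal W^*$. Put $E=(E_1,\dots,E_d)$ and

$$\Delta(z,w)=E(z,w)-E(z,z)\in\mathbb R^d.$$

Let $A\subset\mathbb R_{++}$ be finite and nonempty. We claim that the convex hull of $\{\Delta(z,w):z\in A,\ w\ne z\}$ does not contain $0$.

Otherwise $\sum_ic_i\Delta(z_i,w_i)=0$ for some nonempty finite sum with $c_i>0$, $z_i\in A$ and $w_i\ne z_i$. Take $f\in\mathcal F$ attaining every value in $A\cup Z$. Form $g$ by changing the value of $f$ from $z_i$ to $w_i$ on disjoint intervals of lengths $\varepsilon c_i$. For small $\varepsilon>0$ this is possible, and $g$ still takes every value in $Z$. The pairs $(f,g)$ and $(f,f)$ agree on $\mathcal W^*$, so Lemma 2 gives $D(f,g)=0$. Since $g\ne f$, this contradicts strict propriety.

The claim follows, and it also shows that $d\ge1$. By the separation theorem, the compact set

$$\Theta_A=\{\theta\in\mathbb R^d:|\theta|=1,\ \theta\cdot\Delta(z,w)\ge0\text{ for all }z\in A,\ w>0\}$$

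is nonempty. Since $\Theta_A\cap\Theta_{A'}=\Theta_{A\cup A'}$, the intersection $\Theta=\bigcap_A\Theta_A$ is nonempty. For $\theta\in\Theta$, the loss $\theta\cdot E$ is proper and nontrivial. □

We next recall two classical facts, with proofs.

**Fact A** (cf. [9])**.** *For a proper loss $W=zU+V$, the function $J(z)=-W(z,z)$ is convex, with subgradient $-U(z)$ at $z$. Hence $U$ is nonincreasing. If $U$ is continuous, then $J'=-U$, and $U$ determines $W$ up to an additive constant. In particular, $W$ is trivial if $U$ is constant.*

Indeed, $J(z)=\max_w\{-zU(w)-V(w)\}$, the maximum is attained at $w=z$, and $V(z)=-J(z)-zU(z)$.

**Fact B** (cf. [11])**.** *Let $G$ be a dense subgroup of $\mathbb R_{++}$. Let $F$ be monotone and nonconstant, with $F(aw)=\kappa(a)F(w)+\beta(a)$ and $\kappa(a)>0$ for all $a\in G$ and $w>0$. Then $F=c_1\ell_k+c_0$ and $\kappa(a)=a^k$ for some real $k,c_0,c_1$.*

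Since $F$ is nonconstant, $\kappa(ab)=\kappa(a)\kappa(b)$ and $\beta(ab)=\kappa(a)\beta(b)+\beta(a)$. Recall that a monotone homomorphism from $G$ to $(\mathbb R,+)$ is a multiple of the logarithm. If $\kappa\equiv1$, apply this to $F-F(1)$. Otherwise, the symmetry of $\beta(ab)$ in $a$ and $b$ gives $\beta=c_0(1-\kappa)$. Then $F(a)-c_0=\kappa(a)\{F(1)-c_0\}$ on $G$, where $F(1)\ne c_0$ because $F$ is not constant on $G$. Thus $\log\kappa$ is a monotone homomorphism. In both cases the formula holds on $G$, and it extends to $\mathbb R_{++}$ by monotonicity.

*Proof of Lemma 4.* Work in $\mathcal W^*/\operatorname{span}\{1,z\}$. The classes of proper losses form a nonzero closed convex cone $C$. It contains no line: if $W$ and $-W$ are both proper, then $W(z,w)$ does not depend on $w$, so $W$ is trivial. The maps $W\mapsto W^{[a]}$, $a\in G$, are invertible, commute, and preserve $C$.

Among the $G$-invariant subspaces $L$ with $L\cap C\ne\{0\}$, choose one of least dimension. The cone $L\cap C$ has a compact convex base. For $a\in G$, Brouwer's theorem, applied to the map induced on this base, gives an eigenvector in $L\cap C$ with an eigenvalue $\kappa(a)>0$. The corresponding eigenspace in $L$ is $G$-invariant, so it equals $L$ by minimality.

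Hence there is a nontrivial proper $W=zU+V\in\mathcal W^*$ such that $W^{[a]}-\kappa(a)W$ is trivial for all $a\in G$. The coefficient of $z$ shows that $aU(aw)-\kappa(a)U(w)$ is constant in $w$. By Facts A and B, $U=-c_1\ell_\gamma+c_0$ with $c_1>0$. The proper loss $c_1B_\gamma+c_0z$ has the same function $U$. By Fact A it differs from $W$ by a constant, so $B_\gamma\in\mathcal W^*$. □

*Proof of Proposition 2.* Add the loss $w$ to the list, take $G=\mathbb R_{++}$, and use only profiles with $m(z)=m(w)=1$. For such profiles, Lemma 1 produces functions in $\mathcal P$. Equations (4) and (5), with $a=1$, then give (10) for every $\mathcal W^{[\sigma]}$.

Each $\mathcal W^{[\sigma]}$ contains $z$ and $w$, so the profiles $m_{j,i}$ in the proof of Lemma 2 remain in this class. In the proof of Lemma 3, choose $f\in\mathcal P$. The modified function $g$ lies in $\mathcal P$ because $w\in\mathcal W^*$. Thus $\mathcal W^*$ contains a nontrivial proper loss, and Lemma 4 applies. □

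### B. Proof of Theorem 2

Take $G=\mathbb R_{++}$. We use the following form of Levi-Civita's theorem (cf. [11,12]): *if $u$ is measurable and the functions $w\mapsto u(aw)$, $a>0$, span a finite-dimensional space, then $u$ is power-log.*

To see this, arrange a basis of the span as a vector $\mathbf u$ and write $\mathbf u(aw)=K(a)\mathbf u(w)$. Evaluation at finitely many suitable $w$ shows that the matrix $K(a)$ is measurable in $a$. Also $K(ab)=K(a)K(b)$ and $K(1)=I$. A measurable one-parameter matrix group is continuous, so $K(a)=\exp(\Lambda\log a)$ for some matrix $\Lambda$. The claim follows from $\mathbf u(a)=K(a)\mathbf u(1)$ and the Jordan form of $\Lambda$.

*Proof of part (i).* Let $zU+V\in\mathcal W^*$. Since $\mathcal W^*$ is invariant and finite-dimensional, the theorem applies to $U$ and to $V$. By Lemma 2, $S$ is a function of the integrals of a basis of $\mathcal W^*$. □

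*Proof of part (ii).* With the notation of the proof of Lemma 3, put

$$J_\theta(z)=-\theta\cdot E(z,z),\qquad\mathcal J=\{J_\theta:\theta\in\Theta\}.$$

By Fact A, each $J_\theta$ is convex and not affine. In particular it is continuous. Its dilates span a finite-dimensional space, so it is power-log. Being analytic, it is strictly convex.

*Step 1: implication (9) for strict inequalities.* Write $(1-s)f\oplus sf'$ for a step function whose distribution of values is the corresponding mixture. Its entropy is continuous in $s$. Put $p(f)=\langle E(f,f)\rangle$ and $v=p(f')-p(f)$, so that $\theta\cdot v=\langle J_\theta(f)\rangle-\langle J_\theta(f')\rangle$.

Suppose that $\theta\cdot v>0$ on $\Theta$. By compactness, the same holds on $\Theta_A$ for some finite $A$. It follows that

$$v=\sum_ic_i\Delta(z_i,w_i),\qquad c_i\ge0,\quad z_i\in A,$$

for some finite sum. Otherwise, separating $v$ from the cone of such sums would give $\theta\in\Theta_A$ with $\theta\cdot v\le0$.

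Choose $f''$ of the same mass as $f$ that takes every value in $A$. For $0<\varepsilon<1$, put

$$f_s=(1-\varepsilon)\big[(1-s)f\oplus sf'\big]\oplus\varepsilon f''.$$

For large $n$, uniformly in $s$, we can form $g$ by changing $f_s$ from $z_i$ to $w_i$ on disjoint sets of lengths $(1-\varepsilon)c_i/n$. Then $(f_s,g)$ and $(f_{s+1/n},f_{s+1/n})$ agree on $\mathcal W^*$. Lemma 2 gives

$$H(f_{s+1/n})=S(f_s,g)\ge H(f_s),\qquad 0\le s\le1-1/n.$$

Thus $H(f_1)\ge H(f_0)$. Letting $\varepsilon\downarrow0$ gives $H(f')\ge H(f)$.

*Step 2: weak inequalities.* Let $h$ be a nonconstant step function and $h'$ a constant one, both of mass $\langle f\rangle$. Jensen's inequality gives $\langle J_\theta(h)\rangle>\langle J_\theta(h')\rangle$ for all $\theta\in\Theta$. Apply Step 1 to $(1-\varepsilon)f\oplus\varepsilon h$ and $(1-\varepsilon)f'\oplus\varepsilon h'$, and let $\varepsilon\downarrow0$. This proves (9).

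*Step 3: the exponents.* Fix $\theta\in\Theta$ and put $W=\theta\cdot E$. Write

$$Q(u)=e^uJ_\theta''(e^u)=\sum_\lambda P_\lambda(u)e^{\lambda u},$$

with distinct exponents $\lambda$ and nonzero polynomials $P_\lambda$. The function $Q$ is nonnegative and not identically zero. Let $\rho=\max\operatorname{Re}\lambda$, and let $j$ be the largest degree of a $P_\lambda$ with $\operatorname{Re}\lambda=\rho$. As $u\to\infty$,

$$u^{-j}e^{-\rho u}Q(u)=T(u)+o(1),$$

where $T(u)=\sum_\tau c_\tau e^{i\tau u}$ is a nonzero real-valued finite sum.

Suppose that $\rho$ is not itself an exponent. Then $T$ has no constant term, so its average over $[0,L]$ tends to zero as $L\to\infty$. The negative part of $T$ tends to zero because $Q\ge0$. Hence the average of $|T|$ tends to zero, and so does that of $T^2$, since $T$ is bounded. But the latter average tends to $\sum|c_\tau|^2>0$. Therefore $\rho$ is an exponent.

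The span of the translates of $Q$ is finite-dimensional, and hence closed under differentiation. Applying a suitable real polynomial in $d/du$ to $Q$ shows that this span contains $e^{\rho u}$. Replacing $W$ by $W^{[a]}$ replaces $Q(u)$ by $aQ(u+\log a)$. By Fact A, some linear combination $zU+V$ of the $W^{[a]}$ therefore satisfies $V'(w)=-wU'(w)=w^\rho$. It equals $B_\rho$ up to a trivial loss, so $\rho\in\Gamma$.

The same argument with $u\to-\infty$ gives $\min\operatorname{Re}\lambda\in\Gamma$. Integrating $J_\theta''(z)=\sum_\lambda P_\lambda(\log z)z^{\lambda-1}$ twice completes the proof. □

### C. Proof of Theorem 3

The sufficiency statements were proved in Examples 2 and 3. For the others, $S$ is strictly proper and preserves rankings under every $a$.

By Lemma 1, rankings are preserved between any two pairs of equal mass. Similarly, whenever Equation (5) holds for a given $(a,\sigma)$, Lemma 1 and Equation (4) show that

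$$S(f_{a,\sigma},g_{a,\sigma})-\kappa(a,\sigma)S(f,g)\quad\text{depends on }(f,g)\text{ only through }\langle f\rangle.\tag{11}$$

By Theorem 1, $\ell_\gamma$ is an affine function of $U$ and $\ell_{1+\gamma}$ is an affine function of $V$, for some $\gamma$. After absorbing constants into $\psi$, we may assume on $\mathcal F\times\mathcal F$ that

$$U=-\ell_\gamma+c,\qquad V=\ell_{1+\gamma}.$$

Put $x=\langle fU(g)\rangle$, $y=\langle V(g)\rangle$ and $I_k=\ell_k(\mathbb R_{++})$. Each $I_k$ is either $\mathbb R$ or an open half-line ending at $0$. The pairs of mass $M$ give exactly the points $(x,y)$ of

$$R_M=(cM-I_\gamma)\times I_{1+\gamma}.$$

Indeed, for small $\varepsilon$, the measures $\nu$ and $\mu$ can be chosen independently on $\{\varepsilon,1/\varepsilon\}$ to give a prescribed point.

*Proof for $\gamma\ne0$ and $c=0$.* In the coordinates of Example 2, write $S=F(t,r)$. Every $(t,r)\in\mathbb R_{++}^2$ occurs with every mass. Put $F_1=F(1,\cdot)$, so that $H(f)=F_1(r(f))$. The constant functions $f=tr$ and $g=r$ give

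$$F(t,r)>F_1(tr)\qquad(t\ne1).\tag{12}$$

Next take $g=r$, and let $f$ equal $r(1+u)$ and $r(1-u)$ on the two halves of $[0,1]$. Then $t=1$ and $r(f)=r\rho(u)$, where $\rho$ is continuous and $\rho(0)=1$. By (7), $\omega\{1-\rho(u)\}>0$ for $0<u<1$, and strict propriety gives $F_1(r)>F_1(r\rho(u))$. The values $\rho(u)$ cover a one-sided neighborhood of $1$. By iteration, $\omega F_1$ is strictly increasing.

For part (i), statement (11) gives $F(t,ar)=\kappa(a,1)F(t,r)+\beta(a)$. By Fact B, after an increasing affine change of $S$, we have $F_1=\omega\ell_k$ and $\kappa(a,1)=a^k$. Hence

$$F(t,r)-F_1(tr)=r^k\{F(t,1)-F_1(t)\}=:r^k\chi(t).$$

Together with (12), this is Equation (6).

For part (ii), let $\gamma=-1$. The original functions are $U=\alpha/w$ and $V=\alpha'(\log w+c')$, with $\alpha\alpha'\ne0$. Their integrals are $\alpha t$ and $\alpha'u$, where $u=\log r+c'$. Write the normalized score as $\Psi(t,u)$ on $\mathbb R_{++}\times\mathbb R$. The change of units $(a,\sigma)=(L,1/L)$ multiplies both integrals by $L$, so (11) gives

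$$\Psi(Lt,Lu)=\kappa_L\Psi(t,u)+\beta_L,\qquad\kappa_L>0.$$

If $k\ne0$, then $\Psi=\phi(t)e^{ku}$ with $\phi(1)\ne0$. Taking $t=1$ and $L=2$ contradicts the linear independence of $1$, $e^{ku}$ and $e^{2ku}$.

Thus $k=0$ and $\Psi=u-c'+\phi(t)$, where $\phi(t)=\log t+\chi(t)$. It follows that $\kappa_L=L$ and $\phi(Lt)=L\phi(t)+\phi(L)$. By symmetry in $L$ and $t$, the function $\phi$ is a multiple of $t-1$. The inequality $\phi(t)\ge\log t$ forces $\phi(t)=t-1$. Hence $S=\langle B_{-1}(f,g)\rangle-1$, which has the form (8) up to a constant.

For part (iii), suppose that $F(t,r_0)<\sup F_1$ for some $r_0$. Preservation of rankings and (12) place $F(t,1)$ between two values of $F_1$. Thus there is $\varphi(t)>0$ such that $F_1(\rho)-F(t,1)$ has the sign of $\omega\{\rho-\varphi(t)\}$ for every $\rho\ne\varphi(t)$. By preservation of rankings, $F_1(\rho)-F(t,r)$ has the sign of $\omega\{\rho-r\varphi(t)\}$ for every $\rho\ne r\varphi(t)$.

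Choose $r$ so that the monotone function $F_1$ is continuous at $r\varphi(t)$. Then

$$F(t,r)=F_1(r\varphi(t)).$$

Preservation of ties extends this equality to all $r$. Put $\chi(t)=\omega\{\varphi(t)-t\}$. It vanishes at $t=1$ and is positive otherwise, by (12). For the values of $t$ not covered, put $\chi(t)=1$. Part (iii) then holds with $k=1$ in Equation (6) and $\xi(s)=F_1(\omega s)$. □

*Proof for $\gamma=0$ or $c\ne0$.* The sets $R_M$ are nested. Their union $R$ is therefore an open rectangle, and any two points of $R$ lie in a common $R_M$. Put $e_1=(1,0)$ and $b(x,y)=x+y$, so that $b=\langle B_\gamma(f,g)+cf\rangle$.

*Step 1: horizontal translations.* Doubling a pair of mass $M$ sends $y$ to a function of $y$ alone, and sends $x$ to $2^{1+\gamma}x+\eta M$. Here $\eta=c(2-2^{1+\gamma})$ if $\gamma\ne0$, and $\eta=-2\log2$ if $\gamma=0$. In both cases $\eta\ne0$.

Thus the point $p$ with mass $M$ and the point $p+he_1$ with mass $M-2^{1+\gamma}h/\eta$ have the same image. For $p,q\in R_M$ and small $h$, the shifted points are attainable with the shifted mass. Preservation of rankings shows that the sign of

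$$\psi(q+he_1)-\psi(p+he_1)\tag{13}$$

is locally constant in $h$. It is therefore constant on the interval where both points lie in $R$. Under amplitude-invariance, (11) shows in the same way that the difference (13) itself is constant.

*Step 2: monotonicity.* We show that $b(p)<b(q)$ implies $\psi(p)<\psi(q)$. Put $v=q-p$ and

$$\Delta(w)=\big(U(w)-U(1),\,V(w)-V(1)\big).$$

By Equation (3), $b(\Delta(w))$ is positive for $w\ne1$ and is $O((w-1)^2)$ as $w\to1$. The second coordinate of $\Delta(w)$ is asymptotic to $w-1$. Since $b(v)>0$, we can therefore write $v=c_1\Delta(w_1)+c_2\Delta(w_2)$ with $c_1,c_2>0$ and $w_1<1<w_2$.

Let $y$ range over the compact interval between the second coordinates of $p$ and $q$. There is $\delta>0$ such that each such $y$ equals $\langle V(f)\rangle$ for some $f$ that is $1$ on an interval of length $\delta$ and constant elsewhere. Fix $n>(c_1+c_2)/\delta$. Changing this $f$ from $1$ to $w_i$ on intervals of lengths $c_i/n$ adds $v/n$ to the point $(x,y)$ of the pair $(f,f)$, and it strictly increases the score.

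By Step 1, $\psi(p'+v/n)>\psi(p')$ for each $p'=p+jv/n$ with $0\le j<n$. Hence $\psi(q)>\psi(p)$.

*Step 3: conclusion.* Suppose that $b(p)=b(q)$ but $\psi(p)<\psi(q)$. For small $h$, the open intervals

$$\big(\psi(p+he_1),\,\psi(q+he_1)\big)$$

are nonempty by Step 1 and pairwise disjoint by Step 2. There are uncountably many of them, which is impossible. Thus $\psi=\xi\circ b$ on $R$ for a strictly increasing $\xi$. This proves part (iii), here for all pairs.

Under amplitude-invariance, Step 1 shows that $\xi(s'+h)-\xi(s+h)$ is locally constant in $h$, and hence constant, for $s,s'\in b(R)$. So $\xi$ satisfies Jensen's equation on the interval $b(R)$. Being monotone, it is affine. This gives Equation (8) and completes the proof of parts (i) and (ii). □

## References

1. Gneiting, T.; Raftery, A.E. Strictly proper scoring rules, prediction, and estimation. *J. Am. Stat. Assoc.* **2007**, *102*, 359–378.
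2. Kanamori, T.; Fujisawa, H. Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* **2014**, *20*, 2278–2304.
3. Kanamori, T. Scale-invariant divergences for density functions. *Entropy* **2014**, *16*, 2611–2628.
4. Csiszár, I. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Stat.* **1991**, *19*, 2032–2066.
5. Jana, S.; Basu, A. A characterization of all single-integral, non-kernel divergence estimators. *IEEE Trans. Inf. Theory* **2019**, *65*, 7976–7984.
6. Ray, S.; Pal, S.; Kar, S.K.; Basu, A. Characterizing the functional density power divergence class. *IEEE Trans. Inf. Theory* **2023**, *69*, 1141–1146.
7. Kobayashi, M. Relationship between Hölder divergence and functional density power divergence: Intersection and generalization. **2025**, arXiv:2504.17008.
8. Hino, H. Projective maximum entropy: Universality and acceptance-region calibration. **2026**, arXiv:2607.16547.
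9. Savage, L.J. Elicitation of personal probabilities and expectations. *J. Am. Stat. Assoc.* **1971**, *66*, 783–801.
10. Krein, M.G.; Rutman, M.A. Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk* **1948**, *3*, 3–95.
11. Aczél, J. *Lectures on Functional Equations and Their Applications*; Academic Press: New York, NY, USA, 1966.
12. Engert, M. Finite dimensional translation invariant subspaces. *Pac. J. Math.* **1970**, *32*, 333–343.
13. Basu, A.; Harris, I.R.; Hjort, N.L.; Jones, M.C. Robust and efficient estimation by minimising a density power divergence. *Biometrika* **1998**, *85*, 549–559.
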